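# Explicit Viscosity Approximation with Lipschitzian Pseudocontractions for Nonexpansive Semigroups in Hilbert Spaces: How Fast May the Averaging Times Grow?

Claude

*Autonomous unpublished manuscript*

X. Li, Huang, and Kim (2011) showed that a Lipschitzian pseudocontraction can replace the contraction in the implicit viscosity process built from the ergodic means of a nonexpansive semigroup with a common fixed point. We ask whether this can be done in the explicit process. Suppose that the step sizes satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that the averaging times satisfy $t_n\to\infty$, and that the viscosity coefficient is smaller than the coefficient of the strongly positive operator. We prove strong convergence, for every Lipschitz constant, if $\alpha_n^{3/2}t_n/t_{n-1}$ tends to zero in a weighted uniform density. For monotone parameter sequences this condition is also necessary: whenever it fails, there is an example in $\ell^2$ with unbounded iterates.

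## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $A$ a bounded linear operator on $H$, not necessarily self-adjoint, which is strongly positive with coefficient $\bar\gamma>0$:

$$\langle Ax,x\rangle\ge\bar\gamma\|x\|^2,\quad\forall x\in H.\tag{1.1}$$

A mapping $f:H\to H$ is called

(i) $L_f$-Lipschitzian if $\|f(x)-f(y)\|\le L_f\|x-y\|$ for all $x,y$, and nonexpansive if one can take $L_f=1$;

(ii) pseudocontractive if $\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2$ for all $x,y$;

(iii) $\phi$-strongly pseudocontractive, where $\phi$ is strictly increasing on $[0,\infty)$ and $\phi(0)=0$, if $\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2-\phi(\|x-y\|)\|x-y\|$ for all $x,y$.

By a nonexpansive semigroup we mean a family $\Gamma=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $H$ with continuous orbits, $T(0)=I$, and $T(s+t)=T(s)T(t)$. Its common fixed point set $F(\Gamma)$ is always supposed nonempty. Its ergodic means are

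$$M_tx=\frac1t\int_0^tT(s)x\,ds,\quad t>0.\tag{1.2}$$

The viscosity method of Moudafi [12], in the general form given by Marino and Xu [11], approximates the solution $x^*\in F(\Gamma)$ of the variational inequality (VI)

$$\langle(A-\gamma f)x^*,p-x^*\rangle\ge0,\quad\forall p\in F(\Gamma).\tag{1.3}$$

For a contraction $f$ with $0<\gamma L_f<\bar\gamma$, S. Li et al. [9] studied the implicit process

$$x_n=(I-\alpha_nA)M_{t_n}x_n+\alpha_n\gamma f(x_n)\tag{1.4}$$

and the explicit process

$$x_1\in H,\qquad x_{n+1}=(I-\alpha_nA)M_{t_n}x_n+\alpha_n\gamma f(x_n).\tag{1.5}$$

In that setting (1.5) converges strongly under the conditions

$$\alpha_n\in(0,1],\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<t_n\to\infty.\tag{1.6}$$

The case of $A=I$ and constant $f$ goes back to Shimizu and Takahashi [13].

X. Li, Huang, and Kim [10] removed the restriction on $L_f$ from the implicit process (see also [15]). Their theorems cover Lipschitzian pseudocontractions when $\gamma<\bar\gamma$, and Lipschitzian $\phi$-strong pseudocontractions with unbounded $\phi$ when $\gamma\le\bar\gamma$. They did not consider (1.5). Since each step of (1.4) requires the solution of a nonlinear equation, it is natural to ask:

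*For which parameters does the explicit process (1.5) converge for all Lipschitzian pseudocontractions?*

Without averaging, no admissible step sizes work. Take $H=\mathbb R$, $A=I$, $\gamma=1/2$, and $f(x)=-4x$, and put the nonexpansive mapping $-I$ in place of $M_{t_n}$. Then $x_{n+1}=-(1+\alpha_n)x_n$, which is unbounded if $x_1\ne0$. One can change the algorithm by evaluating $f$ after the nonexpansive step, as in Yamada's hybrid steepest descent method [17]. We leave (1.5) unchanged and show that averaging removes the instability, provided that the averaging times do not grow too fast.

For a set $E$ of positive integers, write $\alpha(E)=\sum_{n\in E}\alpha_n$ and

$$\operatorname{dens}(E)=\lim_{W\to\infty}\ \sup_{\alpha(\Omega)\ge W}\frac{\alpha(E\cap\Omega)}{\alpha(\Omega)},\tag{1.7}$$

where $\Omega$ ranges over finite intervals of positive integers. Our growth condition is

$$\operatorname{dens}(J_\varepsilon)=0\quad\forall\varepsilon>0,\qquad\text{where }J_\varepsilon=\{n\ge2:\alpha_n^{3/2}t_n\ge\varepsilon t_{n-1}\}.\tag{1.8}$$

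It holds in particular if

$$\lim_{n\to\infty}\alpha_n^{3/2}\,\frac{t_n}{t_{n-1}}=0.\tag{1.9}$$

Assuming (1.6) and $\gamma<\bar\gamma$, we prove that (1.8) is sufficient for convergence for all data. It is also necessary if $\{\alpha_n\}$ is nonincreasing and $\{t_n\}$ is nondecreasing. Under (1.9) we also treat Lipschitzian $\phi$-strong pseudocontractions with $\gamma\le\bar\gamma$. No upper restriction on $t_n$ occurs in [9, 10, 13], and we know of no earlier result of this kind.

## 2. Preliminaries

We begin with three known results.

**Lemma 2.1** (see [3]). *If $T:H\to H$ is nonexpansive, $y_n\rightharpoonup y$, and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.2** (see [4, 13]). *If $C$ is a nonempty bounded closed convex $\Gamma$-invariant set and $h\ge0$, then $\sup_{x\in C}\|M_tx-T(h)M_tx\|\to0$ as $t\to\infty$. The same holds for integers $t,h$ when $T$ is nonexpansive, $T(h)=T^h$, and $M_t=t^{-1}\sum_{j=0}^{t-1}T^j$.*

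**Lemma 2.3** (see [8, Chapter III]). *Let $D:H\to H$ be continuous and monotone, and let $F$ be closed and convex. Suppose that for some $p_0\in F$ we have $\langle Dx-Dp_0,x-p_0\rangle/\|x-p_0\|\to\infty$ as $\|x\|\to\infty$. Then some $x^*\in F$ satisfies $\langle Dx^*,p-x^*\rangle\ge0$ for all $p\in F$.*

The next lemma is a variant of a standard recursion (cf. [16]).

**Lemma 2.4.** *Let $\{\alpha_n\}$ be as in (1.6), $\operatorname{dens}(J)=0$, $c>0$, and $a,b\ge0$. If $V_n\ge0$ and*

$$V_{n+1}\le\bigl(1-c\alpha_n+a\alpha_n\mathbf 1_J(n)\bigr)V_n+b\alpha_n\tag{2.1}$$

*for all large $n$, then $\limsup V_n\le\Lambda b$, where $\Lambda<\infty$ depends only on $a,c,J$, and $\{\alpha_n\}$. If $J$ is finite, one can take $\Lambda=1/c$.*

*Proof.* There is $C_0$ such that $a\,\alpha(J\cap\Omega)\le c\,\alpha(\Omega)/2+C_0$ for every interval $\Omega$. Iterating (2.1) from a large index $m$ and using $1+s\le e^s$, we obtain

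$$V_{n+1}\le e^{C_0}\Bigl(e^{-c\alpha([m,n])/2}V_m+b\sum_{i=m}^n\alpha_ie^{-c\alpha((i,n])/2}\Bigr).$$

The first term tends to zero, and the sum is at most $e^{c/2}\int_0^\infty e^{-cs/2}ds$. If $J$ is finite, use instead $V_{n+1}-b/c\le(1-c\alpha_n)(V_n-b/c)$ for large $n$. $\square$

Controlling a displacement by the loss of distance to a fixed point is familiar from the theory of strongly nonexpansive mappings [5]. We do this for two consecutive means, and the resulting estimate is the source of the exponent $3/2$.

**Lemma 2.5.** *Let $p\in F(\Gamma)$, $y=M_tx$, $y'=M_{t'}x'$, and $q=\max\{1,t'/t\}$. Put*

$$d=\|x-p\|^2-\|y-p\|^2,\qquad d'=\|x'-p\|^2-\|y'-p\|^2.$$

*Then $d,d'\ge0$ and*

$$\|x'-y'\|\le2\|x'-y\|+13\,q^{1/3}\sqrt{d+d'}.\tag{2.2}$$

*This also holds for the discrete means of Lemma 2.2 when $t,t'\ge2$.*

*Proof.* We have

$$\frac1t\int_0^t\|T(s)x-y\|^2ds=\frac1t\int_0^t\|T(s)x-p\|^2ds-\|y-p\|^2\le d,\tag{2.3}$$

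and likewise for the primed quantities. For $0\le h\le t/2$, average the inequality

$$\|T(h)y-y\|\le\|y-T(s)x\|+\|T(s+h)x-y\|$$

over $s\in[0,t/2]$. By (2.3) this gives $\|T(h)y-y\|\le2\sqrt{2d}\le3\sqrt d$. The left side is subadditive in $h$, so

$$\|T(h)y-y\|\le3\sqrt d\,(1+3h/t),\quad\forall h\ge0.$$

Let $\theta=q^{-2/3}$. By the primed version of (2.3), some $h\in[0,\theta t']$ satisfies $\|T(h)x'-y'\|^2\le d'/\theta$. Since $h/t\le q^{1/3}$,

$$\begin{aligned}\|x'-y'\|&\le\|x'-y\|+\|y-T(h)y\|+\|T(h)y-T(h)x'\|+\|T(h)x'-y'\|\\&\le2\|x'-y\|+q^{1/3}\bigl(12\sqrt d+\sqrt{d'}\bigr).\end{aligned}$$

This implies (2.2).

In the discrete case, first take $h\le\lfloor t/2\rfloor$, average over $0\le s<\lceil t/2\rceil$, and note that $\lfloor t/2\rfloor\ge t/3$. In the last step choose an integer $0\le h<\lceil\theta t'\rceil$. $\square$

We now prepare the semigroups needed for necessity. Their orbits pass through successive coordinate directions at decreasing speeds. This idea comes from the examples of weak convergence without strong convergence in [1, 6, 7]; see also [2].

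Write $a^\pm=\max\{\pm a,0\}$. Define $G:\mathbb R^2\to\mathbb R^2$ by $G(0)=0$ and

$$G(z)=\omega(z)\,(z_2,-z_1)-(z_1^-,z_2^-),\qquad\omega(z)=\frac{\sqrt{(z_1^+)^2+(z_2^-)^2}}{\|z\|}.\tag{2.4}$$

**Lemma 2.6.** *The mapping $G$ is positively homogeneous, monotone, and $3$-Lipschitzian. For $z\ne0$,*

$$\|G(z)\|\le2\|z\|,\qquad\langle G(z),z\rangle=(z_1^-)^2+(z_2^-)^2,\qquad-G(z)_2\ge\frac{(z_1^+)^2}{\|z\|}.\tag{2.5}$$

*Proof.* Homogeneity, continuity, and the first two relations are immediate. For the third, note that $-G(z)_2=\omega z_1+z_2^-$. If $z_1\ge0$, use $\omega\ge z_1/\|z\|$. If $z_1<0$, the expression equals $z_2^-(1+z_1/\|z\|)\ge0$.

In terms of the polar angle $\theta$, the function $\omega$ equals $\cos\theta$, $0$, $-\sin\theta$, and $1$ in the four successive quadrants. Put $\tau=(-\sin\theta,\cos\theta)^{\mathsf T}$. In each open quadrant the Jacobian of $G$ is

$$\omega\begin{pmatrix}0&1\\-1&0\end{pmatrix}-\omega'(\theta)\,\tau\tau^{\mathsf T}+\operatorname{diag}(\mathbf 1_{z_1<0},\mathbf 1_{z_2<0}).$$

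Its norm is at most $3$. Outside the third quadrant $\omega'\le0$, while in the third quadrant $\omega'\le1$ and the diagonal matrix is $I$. Hence the symmetric part is positive semidefinite. Integration along segments and continuity complete the proof. $\square$

Let $e_1,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+1}$. For $1\le i\le K$, let $G_iu$ have the entries $G(u_i,u_{i+1})$ in positions $i,i+1$ and zeros elsewhere. Given $\lambda_1,\dots,\lambda_K>0$ with $\lambda_{i+1}\le\lambda_i/2$, put $\lambda_{K+1}=0$ and

$$B=\sum_{i=1}^K\lambda_iG_i.\tag{2.6}$$

Then $B$ is monotone and $6\lambda_1$-Lipschitzian. The equation $u'=-Bu$ therefore generates a nonexpansive semigroup, which is positively homogeneous and fixes $0$. Let $P_k$ and $Q_k$ be the orthogonal projections onto $\operatorname{span}\{e_i:i>k\}$ and $\operatorname{span}\{e_i:i<k\}$, respectively.

**Lemma 2.7.** *For this semigroup, let $x\in\mathbb R^{K+1}$, $t>0$, $1\le k\le K+1$, and $\Delta=\lambda_kt\,(\|P_kx\|+4\lambda_kt\|x\|)$. Then*

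$$\|M_tx-x\|\le4\lambda_1t\|x\|,\qquad\|P_k(M_tx-x)\|\le4\lambda_kt\|x\|,\tag{2.7}$$

$$\langle M_tx,e_k\rangle\ge\langle x,e_k\rangle-\Delta.\tag{2.8}$$

*If $k\ge2$, then also*

$$\langle M_tx,e_k\rangle\ge\langle x,e_{k-1}\rangle-\Delta-\frac{2\|x\|}{\lambda_{k-1}t},\tag{2.9}$$

$$\|Q_kM_tx\|^2\le\Bigl(\frac5{\lambda_{k-1}t}+2\sum_{i=1}^K\frac{\lambda_{i+1}}{\lambda_i}\Bigr)\|x\|^2.\tag{2.10}$$

*Proof.* By homogeneity we may take $\|x\|=1$. Put $u(s)=T(s)x$, so that $\|u(s)\|\le1$. By (2.5) and the identity $P_kG_i=0$ for $i<k$, we have $\|u'\|\le4\lambda_1$ and $\|P_ku'\|\le4\lambda_k$. This gives (2.7).

If $v$ has nonnegative coordinates, then $\langle Bv,v\rangle=0$. Dividing $\langle Bu-rBv,u-rv\rangle\ge0$ by $r$ and letting $r\to\infty$, we get $-\langle Bu,v\rangle\ge\langle Bv,u\rangle$. Apply this to either of the curves

$$v(s)=e_k,\qquad v(s)=\operatorname{sech}(\lambda_{k-1}s)\,e_{k-1}+\tanh(\lambda_{k-1}s)\,e_k.$$

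For both, substitution in (2.4) gives $v'+Bv=-\lambda_k\langle v,e_k\rangle e_{k+1}$, read as $0$ if $k=K+1$. Thus

$$\langle u,v\rangle'\ge\langle u,v'+Bv\rangle\ge-\lambda_k\|P_ku\|,$$

and so $\langle u(s),v(s)\rangle\ge\langle x,v(0)\rangle-\Delta$ for $0\le s\le t$. Averaging with the first curve gives (2.8). The second curve satisfies $\|v(s)-e_k\|\le2\exp(-\lambda_{k-1}s)$, and averaging gives (2.9).

Finally, (2.5) implies

$$u_{i+1}'\ge\lambda_i(u_i^+)^2-2\lambda_{i+1},\qquad(\|u\|^2)'\le-2\lambda_{k-1}\sum_{i<k}(u_i^-)^2.$$

Hence the mean of $(u_i^+)^2$ on $[0,t]$ is at most $2/(\lambda_it)+2\lambda_{i+1}/\lambda_i$. The mean of $\sum_{i<k}(u_i^-)^2$ is at most $1/(2\lambda_{k-1}t)$. Since $\sum_{i<k}1/\lambda_i\le2/\lambda_{k-1}$, Jensen's inequality yields (2.10). $\square$

## 3. Main Results

We first give the convergence theorems for the explicit process.

**Theorem 3.1.** *Let $\Gamma$ be a nonexpansive semigroup on $H$ with $F(\Gamma)\ne\emptyset$, and let $A$ satisfy (1.1). Let $f$ be an $L_f$-Lipschitzian pseudocontractive mapping, and let $0<\gamma<\bar\gamma$. If (1.6) and (1.8) hold, then every sequence generated by (1.5) converges strongly to the unique solution $x^*\in F(\Gamma)$ of VI (1.3).*

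*Proof.* Put $D=A-\gamma f$ and $L=\gamma L_f$. Since $D$ is strongly monotone, $x^*$ exists by Lemma 2.3 and is unique. Moreover,

$$\langle Dy-Dx^*,y-x^*\rangle\ge c\,(\|y-x^*\|^2-\eta^2),\quad\forall y\in H,\tag{3.1}$$

with $c=\bar\gamma-\gamma$ and $\eta=0$. We keep $\eta$ in the computation for use in the next theorem. Set

$$y_n=M_{t_n}x_n,\quad r_n=\|x_n-x^*\|,\quad d_n=r_n^2-\|y_n-x^*\|^2\ge0,\quad\beta_n=\langle Dx^*,x^*-y_n\rangle,$$

and let $V_n=r_n^2+d_{n-1}/2$. By (1.5),

$$x_{n+1}-y_n=-\alpha_nDy_n+\alpha_n\gamma\bigl(f(x_n)-f(y_n)\bigr).$$

Thus $\|x_{n+1}-y_n\|\le R\alpha_n(1+r_n)$ for a constant $R$. Expanding the square and using (3.1), we find

$$r_{n+1}^2\le r_n^2-d_n-2c\alpha_n(r_n^2-d_n-\eta^2)+2\alpha_n\beta_n+2L\alpha_nr_n\|x_n-y_n\|+R^2\alpha_n^2(1+r_n)^2.\tag{3.2}$$

We also have $r_{n-1}\le\sqrt{d_{n-1}}+r_n+R\alpha_{n-1}(1+r_{n-1})$. For large $n$ this gives $1+r_{n-1}\le2(1+r_n+\sqrt{d_{n-1}})$, and therefore

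$$r_n\|x_n-y_{n-1}\|\le o(1)(1+V_n).\tag{3.3}$$

Choose $\varepsilon>0$ with $(26L)^2\varepsilon^{2/3}\le c/2$, and put $q_n=\max\{1,t_n/t_{n-1}\}$. For large $n\notin J_\varepsilon$ we have $\alpha_nq_n^{2/3}\le\varepsilon^{2/3}$. Lemma 2.5, (3.3), and the inequality $ab\le a^2+b^2/4$ give

$$\begin{aligned}2L\alpha_nr_n\|x_n-y_n\|&\le26L\alpha_nq_n^{1/3}r_n\sqrt{d_{n-1}+d_n}+o(\alpha_n)(1+V_n)\\&\le\frac c2\alpha_nr_n^2+\frac{d_{n-1}+d_n}4+o(\alpha_n)(1+V_n).\end{aligned}\tag{3.4}$$

For $n\in J_\varepsilon$ we bound the left side by $4L\alpha_nr_n^2$.

Insert these bounds in (3.2) and add $d_n/2$. Once $c\alpha_n\le1/8$, the coefficient of $d_n$ on the right is nonpositive, and $d_{n-1}/4\le(1-\frac32c\alpha_n)d_{n-1}/2$. Consequently,

$$V_{n+1}\le\Bigl(1-\frac32c\alpha_n+4L\alpha_n\mathbf 1_{J_\varepsilon}(n)\Bigr)V_n+2\alpha_n(c\eta^2+\beta_n)+o(\alpha_n)(1+V_n).\tag{3.5}$$

Since $2\beta_n\le cV_n/4+4\|Dx^*\|^2/c$, Lemma 2.4 shows that $\{V_n\}$ is bounded.

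Thus $\{x_n\}$ lies in a closed ball centered at $x^*$, and this ball is $\Gamma$-invariant. By Lemmas 2.1 and 2.2, every weak cluster point of $\{y_n\}$ belongs to $F(\Gamma)$. Hence $\limsup\beta_n\le0$ by (1.3). Now (3.5) implies (2.1) with $a=4L$, $J=J_\varepsilon$, and any $b>2c\eta^2$. Therefore

$$\limsup_{n\to\infty}r_n^2\le2c\Lambda\eta^2.\tag{3.6}$$

As $\eta=0$, we conclude that $x_n\to x^*$. $\square$

**Theorem 3.2.** *Let $\Gamma$ and $A$ be as in Theorem 3.1. Let $f$ be an $L_f$-Lipschitzian $\phi$-strongly pseudocontractive mapping, and let $0<\gamma\le\bar\gamma$. If (1.6) and (1.9) hold, then every sequence generated by (1.5) converges strongly to the unique solution of VI (1.3).*

*Proof.* Here $\langle Dx-Dy,x-y\rangle\ge\gamma\phi(\|x-y\|)\|x-y\|$. Fix $\eta>0$. If $r=\|x-y\|\ge\eta$, divide the segment from $y$ to $x$ into $\lfloor r/\eta\rfloor$ equal parts and add the inequalities for these parts. This gives

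$$\langle Dx-Dy,x-y\rangle\ge\lfloor r/\eta\rfloor\gamma\phi(\eta)r\ge cr^2,\qquad c=\frac{\gamma\phi(\eta)}{2\eta}.$$

So Lemma 2.3 applies, $x^*$ is unique by strict monotonicity, and (3.1) holds. Every $J_\varepsilon$ is finite by (1.9). The preceding proof therefore gives (3.6) with $\Lambda=1/c$, that is, $\limsup r_n^2\le2\eta^2$. Let $\eta\to0$. $\square$

*Remark 3.3.* (1) Theorems 3.1 and 3.2 are explicit counterparts of Theorems 3.2 and 3.1 of [10], respectively. Under the stated growth conditions, they remove the restriction $\gamma L_f<\bar\gamma$ from the explicit theorem of [9].

(2) For linear semigroups, both theorems hold without a growth condition. Indeed, let $U(s)$ be a unitary dilation of $T(s)$ (see [14, Chapter I]), and put $y=M_tx$ and $d=\|x\|^2-\|y\|^2$. The mean of $\|U(s)x-y\|^2$ on $[0,t]$ equals $d$. Averaging the identity $\|U(h)x-x\|=\|U(s+h)x-U(s)x\|$ over $s\in[0,t/2]$ gives $\|U(h)x-x\|\le3\sqrt d$ for $h\le t/2$. Hence $\|x-y\|\le6\sqrt d$. Applied to $x_n-x^*$, this yields (3.4), with $q_n$ replaced by $1$, for all large $n$.

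Lemmas 2.2 and 2.5 also cover discrete means. Taking $t_n=n+1$ in the proofs above, we obtain explicit versions of Corollaries 3.4 and 3.5 of [10].

**Corollary 3.4.** *Let $A,f,\gamma$ be as in Theorem 3.1 or Theorem 3.2, and let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. If $\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$, then the process*

$$x_{n+1}=(I-\alpha_nA)\frac1{n+1}\sum_{j=0}^nT^jx_n+\alpha_n\gamma f(x_n)$$

*converges strongly to the unique solution of VI (1.3) with $F(T)$ in place of $F(\Gamma)$.*

We next show that, for monotone parameters, (1.8) cannot be weakened.

**Theorem 3.5.** *Suppose that (1.6) holds, $\{\alpha_n\}$ is nonincreasing, $\{t_n\}$ is nondecreasing, and (1.8) fails. Then on $\ell^2$ there exist a monotone $1$-Lipschitzian mapping $B$ with $B0=0$, a bounded skew-adjoint linear operator $S$, and a vector $g$ with the following property. For the nonexpansive semigroup generated by $u'=-Bu$, the sequence*

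$$x_1=g,\qquad x_{n+1}=(1-\alpha_n)M_{t_n}x_n+\alpha_n(Sx_n+g)\tag{3.7}$$

*is unbounded.*

*Proof.* We construct finite-dimensional systems with arbitrarily large amplification and then take their direct sum. At selected indices the mean will turn the iterate through nearly a right angle. The turns cost little norm, and the term $\alpha_nSx_n$ more than compensates for the loss.

*Step 1: selection of indices.* Fix $\varepsilon>0$ with $\operatorname{dens}(J_\varepsilon)>0$. Split $J_\varepsilon$, in increasing order, into consecutive quadruples $\mu<\mu_1<\mu_2<\mu_3$. Given an integer $N$, call a quadruple *short* if $\mu_3-\mu\le N$. Let $E$ consist of the elements $\mu_2$ of the short quadruples.

The weight of a quadruple is at most $4\alpha_{\mu_3}+4(\alpha_\mu-\alpha_{\mu_3})$, and the differences $\alpha_\mu-\alpha_{\mu_3}$ have total sum at most $1$. For a short quadruple we use $\alpha_{\mu_3}\le\alpha_{\mu_2}$. For any other we use $\alpha_{\mu_3}\le\alpha([\mu,\mu_3])/N$. At most two quadruples meet an interval $\Omega$ without lying in it. Hence

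$$\alpha(J_\varepsilon\cap\Omega)\le4\alpha(E\cap\Omega)+4\alpha(\Omega)/N+10.$$

We can therefore fix $N$ and $\delta\in(0,1)$ with $\operatorname{dens}(E)>\delta$.

For each $W\ge1$ there are intervals $\Omega$, with arbitrarily large first element $m$, such that

$$W\le\alpha(\Omega)\le W+1,\qquad\alpha(E\cap\Omega)\ge\delta W.\tag{3.8}$$

Otherwise, cutting long intervals into pieces of weight between $W$ and $W+1$ would give $\operatorname{dens}(E)\le\delta$.

*Step 2: the finite-dimensional system.* Fix $W\ge1$ and $L\ge1$, and take $\Omega$ as in (3.8). Below, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$. They are uniform in the running indices but may depend on $L$ and $W$. In contrast, **the constants $C$ and $C_1$ depend only on $\varepsilon$ and $N$.**

From now on we consider only the short quadruples contained in $\Omega$. List their last three elements as $n_1<\dots<n_K$, and put $n_{K+1}=\infty$. Each quadruple then has the form $(\mu,n_j,n_{j+1},n_{j+2})$ with $j\equiv1\pmod3$. The letters $\mu$ and $j$ will always be linked in this way. Put

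$$\lambda_k=\frac1{\alpha_{n_k}t_{n_k}},\quad1\le k\le K.$$

Monotonicity of the parameters and the definition of $J_\varepsilon$ give

$$\lambda_kt_n\ge\frac1{\alpha_{n_k}}\quad(n\ge n_k),\qquad\lambda_kt_n\le\frac{\sqrt{\alpha_{n_k}}}\varepsilon\quad(n<n_k),\tag{3.9}$$

$$\lambda_jt_n\le\frac{\alpha_\mu^{3/2}}{\varepsilon}\lambda_jt_\mu\le\frac{\alpha_\mu\alpha_n}{\varepsilon^2}\quad(n<\mu).\tag{3.10}$$

In particular, $\lambda_{k+1}/\lambda_k\le\alpha_{n_k}^{3/2}/\varepsilon$. Thus $\sum_k\lambda_{k+1}/\lambda_k=o(1)$. Also $\lambda_1=o(1)$, by (3.10) with $n=1$. For large $m$, Lemma 2.7 applies to the mapping $B$ in (2.6), and $B$ is $1$-Lipschitzian.

Define a skew-adjoint operator of norm $L$ by $Se_{K+1}=0$ and, for each quadruple,

$$Se_j=0,\qquad Se_{j+1}=Le_{j+2},\qquad Se_{j+2}=-Le_{j+1}.$$

Let $\{x_n\}$ be given by (3.7) with $g=e_1$.

*Step 3: location of the iterates.* We have

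$$x_{n+1}-e_1=\bigl((1-\alpha_n)I+\alpha_nS\bigr)(x_n-e_1)+(1-\alpha_n)(M_{t_n}x_n-x_n).\tag{3.11}$$

The linear operator here has norm at most $\kappa_n=\sqrt{(1-\alpha_n)^2+L^2\alpha_n^2}$, and eventually $\kappa_n\le1-\alpha_n/2$. So the sequence $w_1=0$, $w_{n+1}=\kappa_nw_n+\alpha_n$, which does not depend on $m$, is bounded.

Let $\mu_*$ be the first element of the first quadruple, and let $Z=\max_{n\le\mu_*}\|x_n-e_1\|$. By (2.7), (3.10), and (3.11),

$$Z\le4\varepsilon^{-2}\alpha_m(1+Z)\sup_nw_n.$$

Hence $Z=o(1)$. Since $1+\|x_{n+1}\|\le(1+L\alpha_n)(1+\|x_n\|)$, it follows from (3.8) that

$$\|x_n\|=O(1),\quad1\le n\le n_K+1.\tag{3.12}$$

The projection $P_j$ commutes with $S$ and annihilates $e_1$. Applying it to (3.11) and using (2.7), (3.10), and (3.12), we get $\|P_jx_{n+1}\|\le\kappa_n\|P_jx_n\|+O(\alpha_\mu)\alpha_n$ for $n<\mu$. Comparison with $\{w_n\}$ gives

$$\|P_jx_\mu\|=O(\alpha_\mu).\tag{3.13}$$

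For $\mu_*\le n\le n_K+1$, define

$$k(n)=1+\#\{i:n_i<n\},\qquad b_n=\langle x_n,e_{k(n)}\rangle.$$

Then $b_{\mu_*}=1+o(1)$. Furthermore,

$$\|Q_{k(n)}x_n\|=o(1).\tag{3.14}$$

This is trivial if $k(n)=1$. Otherwise $n-1\ge n_{k(n)-1}$ and $x_n=M_{t_{n-1}}x_{n-1}+o(1)$, so it follows from (2.10) and (3.9).

*Step 4: growth of $b_n$.* First let $n$ lie between two quadruples, so that $n_{j-1}<n<\mu$. Then $k(n)=k(n+1)=j$ and $\langle Sx_n,e_j\rangle=0$. By (2.8), (3.10), and (3.12),

$$b_{n+1}\ge(1-\alpha_n)b_n-o(\alpha_n).\tag{3.15}$$

Next consider the at most $N+1$ indices $\mu\le n\le n_{j+2}$ spanned by a quadruple, and suppose that $b_\mu\ge0$. By (3.13) and (3.14), $\|x_\mu\|=b_\mu+o(1)$. Each step increases the norm by at most $O(\alpha_\mu)$, so $\|x_n\|\le b_\mu+o(1)$ throughout this range.

If $j\le k\le K+1$ and $n<n_k$ lies in this range, then (2.7) and (3.9) give

$$\|P_kx_{n+1}\|\le\|P_kx_n\|+4\varepsilon^{-1}\sqrt{\alpha_\mu}\,\|x_n\|+O(\alpha_\mu).$$

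Starting from (3.13), we deduce

$$\|P_kx_n\|\le\sqrt{\alpha_\mu}\,\bigl(Cb_\mu+o(1)\bigr),\qquad\mu\le n\le\min\{n_k,n_{j+2}\}.\tag{3.16}$$

With $k=k(n)$, this and (3.14) show that $x_n=b_ne_{k(n)}+o(1)$. By the definition of $S$,

$$\langle Sx_n,e_{k(n+1)}\rangle=Lb_n\mathbf 1_{\{n=n_{j+1}\}}+o(1).\tag{3.17}$$

Now apply Lemma 2.7 with $x=x_n$, $t=t_n$, and $k=k(n+1)$. Since $n<n_k$, (3.9) and (3.16) give $\Delta\le\alpha_\mu(Cb_\mu+o(1))$. If $k(n)=k$, use (2.8). Otherwise $n=n_{k-1}$, and we use (2.9), whose last term is then $2\alpha_n\|x_n\|$. In both cases

$$\langle M_{t_n}x_n,e_{k(n+1)}\rangle\ge b_n-\alpha_\mu\bigl(Cb_\mu+o(1)\bigr).$$

In (3.7), the factor $1-\alpha_n$ costs at most $\alpha_\mu\|x_n\|$, and the contribution of $g=e_1$ is nonnegative. Together with (3.17), this gives

$$b_{n+1}\ge b_n+L\alpha_nb_n\mathbf 1_{\{n=n_{j+1}\}}-\alpha_\mu\bigl(Cb_\mu+o(1)\bigr).$$

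In particular, $b_{n_{j+1}}\ge b_\mu-o(1)$. Summing over the range, we obtain a constant $C_1\ge1$ such that

$$b_{n_{j+2}+1}\ge\bigl(1+L\alpha_{n_{j+1}}-C_1\alpha_\mu\bigr)b_\mu-o(\alpha_\mu).\tag{3.18}$$

Inequalities (3.15) and (3.18) lead from $b_{\mu_*}$ to $b_{n_K+1}$ through a finite chain of the form

$$b^{(i+1)}\ge(1+\xi_i)b^{(i)}-\zeta_i\quad\text{whenever }b^{(i)}\ge0.$$

By (3.8), we have $\max|\xi_i|=o(1)$, $\sum|\xi_i|=O(1)$, $\sum|\zeta_i|=o(1)$, and

$$\sum_i\xi_i\ge L\delta W-C_1(W+1)-o(1).$$

The partial products $\Pi_i=\prod_{h<i}(1+\xi_h)$ are therefore bounded below by a positive constant independent of $m$. For large $m$, induction gives

$$\frac{b^{(i)}}{\Pi_i}\ge b_{\mu_*}-\sum_{h<i}\frac{|\zeta_h|}{\Pi_{h+1}}\ge1-o(1)>0,$$

which also justifies the sign assumption at each stage.

Choose $L=(2C_1+1)/\delta$, which is independent of $W$. Then $\sum\xi_i\ge W-o(1)$. Since $\sum\xi_i^2=o(1)$, a sufficiently large $m$ gives

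$$\|x_{n_K+1}\|\ge b_{n_K+1}\ge\tfrac12\exp(W).\tag{3.19}$$

*Step 5: the direct sum.* For $W=1,2,\dots$, take a system $(H_W,B_W,S_W)$ satisfying (3.19), and let $g_W$ be its first basis vector. On $\bigoplus_WH_W\cong\ell^2$, put

$$B=\bigoplus_WB_W,\qquad S=\bigoplus_WS_W,\qquad g=(2^{-W}g_W)_{W\ge1}.$$

Then $B$ is monotone and $1$-Lipschitzian with $B0=0$, and $S$ is skew-adjoint of norm $L$. Both the semigroup and (3.7) act componentwise. By positive homogeneity, the $W$th component of $x_n$ is $2^{-W}$ times the corresponding finite-dimensional iterate. Hence $\sup_n\|x_n\|\ge2^{-W-1}\exp(W)$ for every $W$, and $\{x_n\}$ is unbounded. $\square$

Process (3.7) is (1.5) with $A=I$, $\gamma=1/2$, and $f(x)=2(Sx+g)$. This $f$ is Lipschitzian and satisfies $\langle f(x)-f(y),x-y\rangle=0$. It is thus pseudocontractive, and even $\phi$-strongly pseudocontractive with $\phi(r)=r$. Theorems 3.1 and 3.5 now give the following characterization.

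**Theorem 3.6.** *Suppose that (1.6) holds, $\{\alpha_n\}$ is nonincreasing, and $\{t_n\}$ is nondecreasing. The following are equivalent.*

*(i) For all $H,\Gamma,A,f,\gamma$ as in Theorem 3.1 and all $x_1$, process (1.5) converges strongly to the solution of VI (1.3).*

*(ii) For all such data, process (1.5) is bounded.*

*(iii) Condition (1.8) holds.*

*Example 3.7.* (1) Let $\alpha_n=n^{-a}$ and $t_n=(n!)^b$, where $0<a\le1$ and $b>0$. Then $\alpha_n^{3/2}t_n/t_{n-1}=n^{b-3a/2}$. For the class of data in either Theorem 3.1 or Theorem 3.2, the explicit process always converges if and only if $b<3a/2$. The implicit theorems of [10] allow every $b>0$.

(2) Let $\alpha_n=1/n$, and let $t_n\to\infty$ change its value only when $n$ is a square. Then $\alpha(J_\varepsilon)<\infty$ for every $\varepsilon>0$, so Theorem 3.1 applies however large the changes are. Thus (1.8) is strictly weaker than (1.9).

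*Remark 3.8.* Monotonicity of the parameters is used only in the proof of necessity. For the data of Theorem 3.2, which include the endpoint $\gamma=\bar\gamma$, we have shown that (1.9) is sufficient and that (1.8) is necessary for monotone parameters. The two conditions coincide whenever $\alpha_n^{3/2}t_n/t_{n-1}$ has a limit in $[0,\infty]$. We do not claim that (1.8) alone suffices at that endpoint.
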